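\documentclass[letterpaper]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{enumitem}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Opponents as Noise: The Complexity of Derivative Free Play\\ in Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drusvyatskiy, Fazel, and Ratliff showed that players who see only their own costs can reach the equilibrium of a strongly monotone game, to mean squared error $\varepsilon$, in $O(d^2/\varepsilon^2)$ rounds. This rate is usually called optimal. However, the lower bound behind that claim needs noisy observations, and the players observe exact costs. We determine the complexity of the exact model. For $n$ players with $m\le n$ variables each and $d=nm$, it is $\Theta(d\log(1+d/\varepsilon^2))$. The lower bound holds for a planner who chooses all actions and sees all costs, and so covers every multi-point scheme. We then suppose that the opponents' influences on each player are bounded in $\ell_p$. Uniformly in $n$ and for fixed $m$, error $\tau$ per player takes $\Theta(\tau^{-p/2})$ rounds when $p\le2$, and $\Theta(\tau^{-2})$ rounds for every $p>2$.
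\end{abstract}

\section{Introduction}

Firms that set prices, devices that share a channel, and learning systems deployed on a common population all make decisions whose cost depends on what others do. Often such an agent knows neither its cost function nor the others' actions. It learns by changing its action and watching its cost. Since the others are doing the same, it cannot tell which part of the observed change it caused.

Strongly monotone games are the standard setting for rates of convergence under this kind of feedback. Bravo, Leslie, and Mertikopoulos \cite{bravo} combined gradient play with the one-point estimator of \cite{fkm}. They proved that $O(d^2/\varepsilon^3)$ rounds bring the expected squared distance to the Nash equilibrium below $\varepsilon$, where $d$ is the total dimension. Drusvyatskiy, Fazel, and Ratliff \cite{dfr} improved this to $O(d^2/\varepsilon^2)$. The exponent two was also obtained by Ba, Lin, Zhang, and Zhou \cite{ba} and by Tatarenko and Kamgarpour \cite{tk}, and the latter obtain exponent one from two-point feedback. The constants in such bounds grow with the number of players; see also \cite{wang}.

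Two questions remain. The first is whether $d^2/\varepsilon^2$ is optimal. The usual justification is Shamir's lower bound for a single optimizer \cite{shamir13}, which concerns noisy evaluations. The players in \cite{bravo,dfr,ba} see exact costs, and a single optimizer with exact evaluations converges geometrically \cite{ns}. The second question is raised at the end of \cite{dfr}. In optimization, two-point estimators \cite{adx,duchi,shamir17} are far more accurate than one-point estimators. In a game they measure a player's own effect only if the opponents keep still. How much of their advantage survives, and how much coordination does it take?

We answer both questions. The complexity is of order
\[
d\log\bigl(1+d/\varepsilon^2\bigr).
\]
Thus $d^2/\varepsilon^2$ is optimal up to the point where the players have time to take turns, and until then neither repeated evaluations nor central coordination gains more than a constant factor. Faster rates require a bound on the opponents' influence. We find the optimal exponent under every $\ell_p$ bound, and it jumps at $p=2$. To our knowledge, these are the first lower bounds polynomial in $1/\varepsilon$ for smooth strongly monotone games with exact feedback.

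The main idea is that $T$ exact rounds of an $n$-player game can be worth no more to a typical player than $T$ noisy evaluations and $2T/n$ exact evaluations of its own problem. We then prove a sharp lower bound for an optimizer that has both kinds of evaluation. In related directions, \cite{gmw} studies payoff queries in finite games with small individual influences \cite{as}, and \cite{tang} shows that correlation with an opponent's exploration can move the limit of play.

\section{Problem Setup and Algorithm}

There are $n$ players. Player $i$ chooses $x_i\in\X_i\subset\R^m$ and pays $f_i(x_i,x_{-i})$. Set $d=nm$ and $\X=\X_1\times\dots\times\X_n$, and write $g=(g_1,\dots,g_n)$ with $g_i=\nabla_if_i$. Norms are Euclidean for vectors and operator norms for matrices.

\begin{assumption}[Standing]\label{a:standing}
{\rm Fix constants $\alpha\in(0,\frac12]$, $\beta\ge2$, and $F\ge2$.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=4pt]
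\item Each $\X_i$ is the unit ball of $\R^m$.
\item Each $f_i$ is Borel and $C^1$ in $x_i$, and $g$ is $\beta$-Lipschitz on $\X$.
\item For all $x,x'\in\X$ we have $\la g(x)-g(x'),x-x'\ra\ge\alpha\|x-x'\|^2$.
\item Each $f_i$ satisfies $|f_i|\le F$ on $\X$.
\end{enumerate}}
\end{assumption}

Let $\G$ be the class of these games. Each has a unique Nash equilibrium $x^\star$. Unlike \cite{dfr}, we do not assume a Lipschitz Jacobian, and we impose the Lipschitz bound on the whole map $g$ rather than on each block. The latter keeps the condition number fixed as $n$ grows. The numerical restrictions on $\alpha,\beta,F$ are used only in the lower bounds.

The \emph{influence} $w_{ij}\in[0,\infty]$ of player $j$ on player $i$ is the Lipschitz constant of $f_i$ in $x_j$, uniformly over the other actions. For $0<p<\infty$, let $\G_p$ consist of the games in $\G$ with $\sum_{j\ne i}w_{ij}^p\le1$ for all $i$. Define the \emph{effective number of opponents} at accuracy $s$ by
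\[
N_i(s):=\sum_{j\neq i}\min\{1,w_{ij}^2/s\}.
\]
For games in $\G_p$ we have
\begin{equation}\label{e:Dp}
N_i(s)\le D_p(s):=\begin{cases}s^{-p/2},&p\le2,\\ n^{1-2/p}/s,&p\ge2.\end{cases}
\end{equation}
The first case uses $\min\{1,t^2\}\le t^p$, and the second uses H\"older's inequality.

A \emph{$T$-round method} is any randomized measurable rule that selects profiles $x^1,\dots,x^T\in\X$ one at a time, sees all $n$ exact costs after each selection, and outputs a point $\hat x$. This includes multi-point schemes, with each evaluated profile counted as a round. For a class $\mathcal C$, let $T^\star(\mathcal C,\varepsilon)$ be the least $T$ for which some method achieves $\E\|\hat x-x^\star\|^2\le\varepsilon$ on every game in $\mathcal C$. We write
\[
\tau:=\varepsilon/n
\]
for the accuracy per player. The letters $c,C,\tau_0$ denote positive constants that depend only on $\alpha,\beta,F$, and on $p$ where it appears.

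The upper bounds need much less than this model allows. In Algorithm~\ref{alg}, the players share a clock and the parameters, and each sees only its own costs.

\begin{algorithm}[h]
\caption{Derivative Free Play in Stages}\label{alg}
Set $x^{(0)}=0$, $\eta=\alpha/\beta^2$, and $\lambda=\frac12\bigl(1+\sqrt{1-\alpha^2/\beta^2}\bigr)$\;
\For{$k=0,1,2,\dots$}{
Set $s=s_k:=\lambda^{2k}$ and $y=(1-\sqrt s)\,x^{(k)}$\;
All players run the same estimator, (I), (II), or (III), at $y$ with accuracy $s$\;
Player $i$ obtains $\hat g_i$ and sets $x_i^{(k+1)}=\proj_{\X_i}\bigl(x_i^{(k)}-\eta\hat g_i\bigr)$\;
}
\end{algorithm}

Two of the estimators are built from \emph{slots} of $2m$ rounds. During a slot, an inactive player $j$ stays at $y_j$. An active player $i$ draws a uniformly random orthonormal basis $e_i^1,\dots,e_i^m$ and plays $y_i\pm\delta e_i^l$ for $l=1,\dots,m$, where $\delta=\sqrt{s/d}$. From the observed costs $f_i^{l,\pm}$ it forms the two-point estimate
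\[
\tilde g_i=\sum_{l=1}^m\frac{f_i^{l,+}-f_i^{l,-}}{2\delta}\,e_i^l .
\]
\begin{enumerate}[label=(\Roman*),itemsep=2pt]
\item \emph{Simultaneous exploration.} For $\lceil m^2/s^2\rceil$ rounds, each player plays $y_i+\sqrt s\,v_i$ with a fresh uniform unit vector $v_i$. It returns the average of $\frac{m}{\sqrt s}f_i(y+\sqrt s\,v)v_i$. This is the estimator used in \cite{bravo,dfr}.
\item \emph{Taking turns.} There are $n$ slots, hence $2d$ rounds. Player $i$ is active only in slot $i$ and returns $\tilde g_i$.
\item \emph{Random access.} There are $R$ frames of $M$ slots, hence $2mMR$ rounds. In each frame, each player is active in one slot, chosen privately and uniformly. Among its $R$ estimates, it returns the one that is the center of the smallest ball containing more than half of them.
\end{enumerate}
Estimator (III) adapts slotted ALOHA \cite{roberts} and CountSketch \cite{ccf}, with the selection rule of \cite{ny}. It does not require the players to know their indices or who influences them.

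\begin{theorem}[Informal]\label{t:informal}
If $m\le n$ and $\varepsilon/n$ is below a fixed constant, then $T^\star(\G,\varepsilon)$ has order $d\log(1+d/\varepsilon^2)$. On $\G_p$, with $m$ fixed and $n$ large, the complexity has order $\tau^{-p/2}$ for $p\le2$ and order $\tau^{-2}$ for $p>2$. Algorithm~\ref{alg} attains all of these rates.
\end{theorem}

Corollaries~\ref{c:main} and~\ref{c:lp} give the formal statements.

\section{Main Results}

We begin with the upper bounds, which use standard tools.

\begin{lemma}[Accuracy of the estimators]\label{l:est}
Let $s\in(0,1]$ and $y\in(1-\sqrt s)\X$. Estimators {\rm(I)} and {\rm(II)} satisfy
\begin{equation}\label{e:oracle}
\E\|\hat g-g(y)\|^2\le Cns.
\end{equation}
For every player $i$ and every $t>0$, estimator {\rm(III)} satisfies
\begin{equation}\label{e:tail}
\PP\bigl(\|\hat g_i-g_i(y)\|>3(\beta\sqrt s+\sqrt t)\bigr)\le\bigl(8N_i(t)/M\bigr)^{R/2}.
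\end{equation}
\end{lemma}

\begin{proof}
For (I), the divergence theorem gives $\E\hat g_i=\E g_i(y+\sqrt s\,v^{(i)})$, where $v^{(i)}$ is $v$ with block $i$ replaced by a uniform point of the unit ball \cite{fkm,bravo}. Replacing $v^{(i)}$ by $v$ changes $g_i$ by at most $2\beta\sqrt s$. Moreover, $\|g(y+\sqrt s\,v)-g(y)\|\le\beta\sqrt{ns}$. The bias therefore has norm at most $3\beta\sqrt{ns}$, and the total variance is at most $nF^2s$.

Now fix a slot in which $i$ is active, and let $A$ be the set of other active players. Let $v^l$ have blocks $e_j^l$ for $j\in A$ and zero blocks for the other opponents. Put $H(v)=f_i(y_i,y_{-i}+\delta v)$. Integrating $g_i$ along the move of player $i$ gives
\[
\bigl|f_i^{l,\pm}-H(\pm v^l)\mp\delta\la g_i(y),e_i^l\ra\bigr|\le\beta\delta^2\sqrt n .
\]
Since $\delta\sqrt{mn}=\sqrt s$, we obtain
\[
\|\tilde g_i-g_i(y)\|\le\beta\sqrt s+\|\xi\|,\qquad \xi_l:=\frac{H(v^l)-H(-v^l)}{2\delta}.
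\]
In (II) we have $\xi=0$, which proves \eqref{e:oracle}.

A $1$-Lipschitz function on the unit sphere of $\R^m$ has variance at most $2/m$. This is the Poincar\'e inequality for $m\ge2$ and is immediate for $m=1$. As in \cite{shamir17}, symmetry gives $\E[\xi_l^2\mid A]\le\Var(H(v^l)\mid A)/\delta^2$. The Efron--Stein inequality then yields $\E[\|\xi\|^2\mid A]\le2\sum_{j\in A}w_{ij}^2$. In (III), each opponent lies in $A$ with probability $1/M$, so
\[
\PP(\|\xi\|^2>t)\le\E\min\Bigl\{1,\frac2t\sum_{j\in A}w_{ij}^2\Bigr\}\le\frac{2N_i(t)}{M}.
\]
The frames are independent. Hence $\|\xi\|^2>t$ holds in at least half of them with probability at most $2^R(2N_i(t)/M)^{R/2}$. Otherwise, more than half of the estimates lie within $\Delta=\beta\sqrt s+\sqrt t$ of $g_i(y)$. The selected ball then has radius at most $2\Delta$ and contains one of these estimates, so its center is within $3\Delta$ of $g_i(y)$.
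\end{proof}

\begin{lemma}[Inexact gradient play]\label{l:outer}
Suppose that \eqref{e:oracle} holds in each stage, conditionally on the past. Then $x^{(k)}$, and every profile played in stage $k$, has expected squared distance at most $Cns_k$ from $x^\star$.
\end{lemma}

\begin{proof}
The map $x\mapsto\proj_\X(x-\eta g(x))$ fixes $x^\star$ and is a contraction with factor $\lambda_0=\sqrt{1-\alpha^2/\beta^2}<\lambda$. We also have $\|g(y)-g(x^{(k)})\|\le\beta\sqrt{ns_k}$. By Minkowski's inequality, $a_k:=(\E\|x^{(k)}-x^\star\|^2/n)^{1/2}$ satisfies $a_{k+1}\le\lambda_0a_k+C\lambda^k$. Since $a_0\le1$, it follows that $a_k\le C\lambda^k$. Every profile played in stage $k$ lies within $2\sqrt{ns_k}$ of $x^{(k)}$.
\end{proof}

To reach accuracy $\varepsilon$, it therefore suffices to complete the stages with $s_k\ge c\tau$.

\paragraph{Opponents as noise.}
Our first hard games have costs $f_i(x)=q_i(x_i)+h_i(x_{-i})$. The term $h_i$ does not affect the equilibrium, but it obscures $q_i$ unless the opponents repeat an earlier profile. The next lemma, a relative of Bondy's theorem on induced subsets \cite{bondy}, limits what such repetitions can reveal.

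\begin{lemma}[Unilateral comparisons are scarce]\label{l:count}
Given profiles $x^1,\dots,x^T$, call an action $z$ of player $i$ \emph{compared} if $z=x_i^t\ne x_i^{t'}$ and $x_{-i}^t=x_{-i}^{t'}$ for some $t,t'$. If player $i$ has $Q_i$ distinct compared actions, then $\sum_iQ_i\le2T$.
\end{lemma}

\begin{proof}
Take linearly independent vectors $e_{i,z}$, one for each player $i$ and each action $z$ that it uses. Set $v_t=\sum_ie_{i,x_i^t}$. Join two actions $z,z'$ of player $i$ by an edge if both are played against the same opponent profile. Then $e_{i,z}-e_{i,z'}=v_t-v_{t'}$ for the two rounds concerned. The graph of player $i$ has $Q_i$ non-isolated vertices, so it contains a forest with at least $Q_i/2$ edges. The edge vectors of all these forests are linearly independent, and they lie in the span of $v_1,\dots,v_T$.
\end{proof}

We build the functions $q_i$ by nesting, a classical device in oracle complexity \cite{ny}. Fix a smooth function $\chi\colon[0,\infty)\to[0,1]$ that equals one on $[0,\frac12]$ and zero on $[1,\infty)$, and put $u(z)=\chi(\|z\|)z$. Then $\|u\|\le1$, and there is a constant $C_0\ge1$, independent of $m$, such that
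\[
\|Du\|\le C_0,\qquad\|\nabla^2\la\theta,u\ra\|\le C_0\|\theta\|\quad\text{for all }\theta\in\R^m.
\]
Let $0<a\le1/(4C_0)$, $0<r\le1$, and $K\ge1$. Set $\rho=ae^{-12}/2$ and $r_k=r\rho^{k-1}$. For vectors $\theta_1,\dots,\theta_K$ in the unit ball, define $z_0=0$ and $z_k=z_{k-1}+ar_k\theta_k$, and let
\begin{equation}\label{e:q}
q_\theta(z)=\frac12\|z\|^2-\sum_{k=1}^Kar_k^2\Bigl\la\theta_k,u\Bigl(\frac{z-z_{k-1}}{r_k}\Bigr)\Bigr\ra .
\end{equation}
For $1\le k\le K+1$, let $B_k$ be the closed ball with center $z_{k-1}$ and radius $r_k$.

\begin{lemma}[Nested costs]\label{l:nested}
The balls satisfy $B_1\supset\dots\supset B_{K+1}$. The function $q_\theta$ is smooth, is minimized at $z_K$, and obeys $\|\nabla^2q_\theta-I\|\le\frac14$. On the unit ball, $|q_\theta|\le1$ and $\|\nabla_{\theta_k}q_\theta\|\le2ar_k^2$.
\end{lemma}

\begin{proof}
Since $a+\rho<\frac12$, the ball $B_{k+1}$ lies in the open ball with center $z_{k-1}$ and radius $r_k/2$. On that ball, summand $k$ is affine with gradient $ar_k\theta_k$. Outside $B_k$ it vanishes. The Hessians of the summands thus have disjoint supports, and each has norm at most $aC_0\le\frac14$. Also $\nabla q_\theta(z_K)=z_K-\sum_kar_k\theta_k=0$, and $|q_\theta|\le\frac12+a\sum_kr_k^2\le1$ on the unit ball. Finally, $\theta_k$ enters summand $k$ linearly and translates the later summands. Hence $\|\nabla_{\theta_k}q_\theta\|\le ar_k^2+a^2C_0r_k\sum_{l>k}r_l\le2ar_k^2$.
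\end{proof}

Let $\psi(t)=\cos^2(\pi t/2)$ on $[-1,1]$, extended by zero. This is a probability density with Lipschitz square root. Its score $\psi'/\psi$ has mean zero and variance $\pi^2$. Draw the coordinates of $\sqrt m\,\theta_1,\dots,\sqrt m\,\theta_K$ independently from $\psi$. An \emph{exact query} at $z$ returns $q_\theta(z)$. A \emph{noisy query} returns $q_\theta(z)+Z$ with a fresh $Z\sim\psi$.

We will use Stam's inequality \cite{stam,carlen}. It states that a compactly supported density $\omega$ on $\R^\nu$ with $\sqrt\omega\in H^1$ satisfies
\begin{equation}\label{e:stam}
-\int\omega\log\omega\ \ge\ \frac\nu2\log\frac{2\pi e\nu}{\mathcal I(\omega)},\qquad\text{where }\ \mathcal I(\omega):=\int_{\omega>0}\frac{\|\nabla\omega\|^2}{\omega}.
\end{equation}
Controlling a posterior entropy through Fisher information goes back to Efroimovich \cite{efro}. Here we do so on the random affine subspace left by the exact queries.

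\begin{lemma}[Optimization with noisy and exact queries]\label{l:hybrid}
Suppose that $4a^2r^4T\le m^2$. Consider an adaptive optimizer that, whatever answers it receives, makes at most $T$ noisy queries and a bounded number $Q$ of exact queries, all in the unit ball. Its output $\hat z$ satisfies
\[
\E Q\ \ge\ \frac{mK}{2}\Bigl(\PP\bigl(\|\hat z-z_K\|\le r_{K+1}\bigr)-\frac14\Bigr).
\]
\end{lemma}

\begin{proof}
Treat $\hat z$ as a final exact query, which is neither answered nor counted in $Q$. Put $j=\lfloor m/2\rfloor$. Let $E_k$ be the event that, among the first $j+1$ exact queries falling in $B_k$, at least one falls in $B_{k+1}$. If $\hat z\in B_{K+1}$ and $E_k$ fails, then at least $j+1\ge m/2$ counted queries lie in $B_k\setminus B_{k+1}$. These sets are disjoint for different $k$. It therefore suffices to prove $\PP(E_k)\le\frac14$ for each $k\le K$.

Condition on the optimizer's random seed and on $\theta_l$ for all $l\ne k$. This fixes $B_k$. Consider a modified run in which noisy queries are answered as before, while exact queries are answered using only the first $k$ summands of \eqref{e:q}. Stop this run, without answering, if it issues a $(j+1)$st exact query in $B_k$. The two runs agree until an exact query falls in $B_{k+1}$ or the modified run stops. So $E_k$ has the same probability in both, and we work with the modified run.

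An exact answer outside $B_k$ does not depend on $\theta_k$. An exact answer inside $B_k$ is an affine function of $\theta_k$ whose coefficients are determined by the past. The transcript therefore confines $\theta_k$ to an affine subspace $A$ of dimension $\nu\ge m-j\ge m/2$. Let $\zeta_t$ be the noisy query points, $Y_t$ their answers, and $\psi_m$ the prior density of $\theta_k$. Almost surely, the posterior density $\omega$ on $A$ is proportional to the restriction of
\[
\Lambda(\theta_k)=\psi_m(\theta_k)\prod_t\psi\bigl(Y_t-q_\theta(\zeta_t)\bigr).
\]
This follows by induction on the queries. A noisy answer multiplies the density by its likelihood, and an informative exact answer restricts the density to a hyperplane. The function $\sqrt\Lambda$ is Lipschitz and supported in the unit ball, so \eqref{e:stam} applies to $\omega$.

At the true parameter,
\[
\nabla\log\Lambda(\theta_k)=\nabla\log\psi_m(\theta_k)-\sum_t\frac{\psi'}{\psi}(Z_t)\,\nabla_{\theta_k}q_\theta(\zeta_t).
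\]
Given $\theta_k$, the terms of the sum are martingale differences. Projecting a gradient onto the directions of $A$ can only shorten it. Lemma~\ref{l:nested} therefore gives
\begin{equation}\label{e:fisher}
\E\,\mathcal I(\omega)\le\E\|\nabla\log\Lambda(\theta_k)\|^2\le\pi^2\bigl(m^2+4a^2r^4T\bigr)\le2\pi^2m^2.
\end{equation}

Let $\omega_0$ be the uniform law on a unit ball of $A$ that contains the support of $\omega$. That ball has volume at most $(2\pi e/\nu)^{\nu/2}$. By \eqref{e:stam},
\[
\mathrm{KL}(\omega\,\|\,\omega_0)\le\frac\nu2\log\frac{\mathcal I(\omega)}{\nu^2}\le\frac\nu2\log\frac{4\mathcal I(\omega)}{m^2}.
\]
Given the transcript, $E_k$ says that $\theta_k$ lies in a known union $W$ of at most $j+1\le2^\nu$ balls of radius $\rho/a$. Hence $\omega_0(W)\le(2\rho/a)^\nu=e^{-12\nu}$. The data processing inequality gives $\omega(W)\log(1/\omega_0(W))\le\mathrm{KL}(\omega\,\|\,\omega_0)+\log2$, and so
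\[
\omega(W)\le\frac1{12}\Bigl(\log2+\frac12\log\frac{4\mathcal I(\omega)}{m^2}\Bigr).
\]
By Jensen's inequality and \eqref{e:fisher}, $\PP(E_k)\le\frac1{12}\bigl(\log2+\frac12\log(8\pi^2)\bigr)<\frac14$.
\end{proof}

Combining the last three lemmas gives the central lower bound.

\begin{theorem}\label{t:lower}
Let $1\le J\le n$ and $T\ge1$. Suppose that a $T$-round method achieves $\E\|\hat x-x^\star\|^2\le n\tau$ on every game in $\G$ whose costs are $C^\infty$ and each depend on at most $J$ players. Then, with universal constants,
\[
\tau\ \ge\ c\,\min\Bigl\{1,\frac m{\sqrt T}\Bigr\}\exp\Bigl(-\frac{CT}{mJ}\Bigr).
\]
\end{theorem}

\begin{proof}
Take $a=1/(4C_0)$, $r^2=\min\{1,m/\sqrt T\}$, and $K=\lfloor16T/(mJ)\rfloor+1$. Then Lemma~\ref{l:hybrid} applies. Since $r_{K+1}=r\rho^K$, it suffices to prove that $8\tau>r_{K+1}^2$. Suppose not.

Form $\lfloor n/J\rfloor$ disjoint groups of $J$ players. They contain at least half of the players. Give each remaining player the cost $\frac12\|x_i\|^2$. For a grouped player $i$, let $x_{-i}$ now denote the actions of the rest of its group, and set
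\[
f_i(x)=q_{\theta^i}(x_i)+h_i(x_{-i}),
\]
where the $\theta^i$ are independent draws from the prior. By Lemma~\ref{l:nested}, the game lies in $\G$ whenever the $h_i$ are smooth and $|h_i|\le1$, and $x_i^\star$ is the minimizer of $q_{\theta^i}$. Say that player $i$ \emph{succeeds} if $\|\hat x_i-x_i^\star\|\le r_{K+1}$. By Markov's inequality, on each such game the success probability averaged over the grouped players is at least $\frac34$.

\emph{Passing to white noise.} In the \emph{white run}, $h_i$ receives a fresh value from $\psi$ whenever a new argument appears, and keeps that value afterwards. This run visits finitely many arguments. So there is $\ell>0$ such that, with probability at least $\frac78$, any two distinct arguments of the same $h_i$ are more than $\ell$ apart in the maximum norm.

Tile the domain of each $h_i$ by a uniformly shifted grid of cubes of side $\ell$. On each cube, let $h_i$ be an independent draw from $\psi$ times a smooth $[0,1]$-valued cutoff. Choose the cutoff to vanish near the boundary of the cube and to equal one on all but a fraction $1/(8nT)$ of it. This defines a random game with $C^\infty$ costs.

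Couple the run on this game with the white run by giving the $k$th cube visited the value of the $k$th new argument. The white run is independent of the shifts. With probability at least $\frac34$, its distinct arguments lie in distinct cubes, at points where the cutoff equals one. On that event the two runs coincide. Hence the average success probability in the white run is at least $\frac12$. Fix a group whose own average is at least $\frac12$.

\emph{Reducing to one optimizer.} Fix a player $i$ in that group. An optimizer with query access to $q_{\theta^i}$ can simulate the white run, generating all other costs itself. If $x_{-i}^t$ is new, it obtains the cost of player $i$ from a noisy query at $x_i^t$. If $x_{-i}^t$ first appeared in an earlier round $t'$, it reports
\[
f_i(x^{t'})+q_{\theta^i}(x_i^t)-q_{\theta^i}(x_i^{t'}).
\]
This needs exact queries only at compared actions, and only once at each. The simulation thus uses at most $T$ noisy queries and at most $Q_i$ exact ones. Apply Lemma~\ref{l:count} to the group and Lemma~\ref{l:hybrid} to each member:
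\[
2T\ \ge\ \sum_i\E Q_i\ \ge\ J\cdot\frac{mK}2\cdot\Bigl(\frac12-\frac14\Bigr).
\]
Thus $K\le16T/(mJ)$, which contradicts the choice of $K$.
\end{proof}

\paragraph{Main Result.}
We can now prove the first part of Theorem~\ref{t:informal}.

\begin{corollary}[Complexity of derivative free play]\label{c:main}
Let $\mu=\min\{1,m/n\}$. For all $m,n\ge1$ and $0<\tau\le\tau_0$,
\[
c\,d\log\Bigl(1+\frac\mu{\tau^2}\Bigr)\ \le\ T^\star(\G,n\tau)\ \le\ C\,d\log\Bigl(1+\frac\mu{\tau^2}\Bigr).
\]
In particular, if $m\le n$ and $\varepsilon\le\tau_0n$, then $T^\star(\G,\varepsilon)=\Theta\bigl(d\log(1+d/\varepsilon^2)\bigr)$.
\end{corollary}

\begin{proof}
For the upper bound, use the cheaper of (I) and (II) in each stage. Stage $k$ then takes at most $2d\min\{1,\mu/s_k^2\}$ rounds. The numbers $\mu/s_k^2$ grow geometrically, and the last one needed is at most $C\mu/\tau^2$. Summing gives the bound.

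For the lower bound, apply Theorem~\ref{t:lower} with $J=n$ and put $y=T/d$. We obtain $\tau^2\ge c\min\{1,\mu/y\}e^{-Cy}$. If $y\le\mu$, then $\tau^2\ge ce^{-C}$, which is excluded when $\tau_0$ is small. This also excludes $T=0$, since a method may add an unused round. If $y>\mu$, then
\[
1+\mu/\tau^2\le(1+y/c)\,e^{Cy}\le e^{(C+1/c)y},
\]
which is the claim. Finally, $\mu/\tau^2=d/\varepsilon^2$ when $m\le n$.
\end{proof}

Thus $d^2/\varepsilon^2=m^2/\tau^2$ is the optimal rate whenever $n\ge m/\tau^2$. In the hard games every player has a dominant strategy, which it could find in $O(m\log(1/\tau))$ rounds if the others kept still. The entire slowdown comes from their need to learn at the same time.

\paragraph{Bounded influence.}
The functions $h_i$ above oscillate rapidly. We next show that many weak and regular influences have the same effect. The reason is that one profile serves as the measurement vector for all players at once. The argument is close in spirit to lower bounds for recovering the diagonal of a matrix from matrix--vector products \cite{amsel}. The additional task here is to realize it in a bounded, strongly monotone game.

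\begin{theorem}\label{t:weak}
There are a universal constant $b>0$ and constants $c_p\in(0,1]$ with the following property. Suppose that $1\le J\le n$ and $r,\sigma\in(0,1]$ satisfy
\begin{equation}\label{e:params}
\sigma^2Jr^4\le1,\qquad\sigma rJ^{1/p}\le c_p.
\end{equation}
Then every method with $T\le\sigma^2mJ/200$ rounds has $\E\|\hat x-x^\star\|^2\ge n(br/200)^2$ on some game in $\G_p$ with $C^\infty$ costs.
\end{theorem}

\begin{proof}
We first construct a random game with $J$ players. Draw independent vectors $\theta_{ij}\sim\mathcal N(0,I_m/m)$ for $1\le i,j\le J$. Condition each $\theta_{ii}$ on $\|\theta_{ii}\|\le2$, an event of probability at least $\frac34$. Let $\Theta$ be the $J\times mJ$ matrix whose row $\Theta_i$ has block $\theta_{ii}$ in position $i$ and block $\sigma\theta_{ij}$ in position $j\neq i$. Let $\varphi(t)=\chi(|t|)t$, so that $|\varphi|\le1$ and $|\varphi'|,|\varphi''|\le C_0$. Define
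\[
U(x)=\bigl(u(x_1/r),\dots,u(x_J/r)\bigr),\qquad S_i(x)=br^2\la\Theta_i,U(x)\ra,\qquad f_i(x)=\tfrac12\|x_i\|^2-\varphi(S_i(x)).
\]

\emph{Membership in $\G_p$.} A $J\times mJ$ matrix with independent $\mathcal N(0,1/m)$ entries has expected norm at most $(\sqrt J+\sqrt{mJ})/\sqrt m\le2\sqrt J$. By Jensen's inequality, the same holds after its diagonal blocks are set to zero. So $\|\Theta\|\le2+40\sigma\sqrt J$ with probability at least $0.95$, and then $r^2\|\Theta\|\le42$ by \eqref{e:params}.

The moments of $\|\theta_{ij}\|$ are bounded independently of $m$. By Chebyshev's inequality, there is $C_p\ge1$ such that each row violates $\sum_{j\ne i}\|\theta_{ij}\|^p\le C_pJ$ with probability at most $1/(20J)$. Let $\Omega$ be the event that $r^2\|\Theta\|\le42$ and no row violates this bound. Then $\PP(\Omega)\ge0.9$.

We have $g_i(x)=x_i-br\,\varphi'(S_i(x))\,Du(x_i/r)^\top\theta_{ii}$. Differentiating $Du$ gives a block diagonal term. Differentiating $\varphi'(S_i)$ gives a term controlled by $\|DS\|\le bC_0r\|\Theta\|$. On $\Omega$, for all $x\in\R^{mJ}$,
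\[
\|Dg(x)-I\|\le2bC_0^2+2b^2C_0^3r^2\|\Theta\|\le\tfrac12,
\]
provided $b$ is small. Also $|f_i|\le2$ on $\X$, and $w_{ij}\le bC_0^2\sigma r\|\theta_{ij}\|\le\sigma r\|\theta_{ij}\|$. With $c_p=C_p^{-1/p}$, the game therefore lies in $\G_p$ on $\Omega$.

\emph{The equilibrium.} On $\Omega$, the map $g$ has a unique zero in $\R^{mJ}$. Its blocks have norm at most $2bC_0^2r<r/2$. This zero is therefore $x^\star$, and $Du(x_i^\star/r)=I$. Moreover, $\sum_iS_i(x^\star)^2\le(42b)^2J$. For small $b$, at most $J/10$ players have $|S_i(x^\star)|>\frac12$. Every other player has
\begin{equation}\label{e:planted}
x_i^\star=br\,\theta_{ii}.
\end{equation}

\emph{What the method learns.} For now we do not condition on $\Omega$. Reveal to the method the numbers $\la\Theta_i,U(x^t)\ra$, which determine the costs. Let $P$ be the orthogonal projector onto $V=\operatorname{span}\{U(x^t):t\le T\}$, and let $P_{ii}$ be its diagonal blocks. Call player $i$ \emph{neglected} if $\tr P_{ii}\le\sigma^2m/20$. Since $\sum_i\tr P_{ii}\le T$, all but at most $J/10$ players are neglected.

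Fix $i$, and condition on the seed and on the other rows. Temporarily remove the restriction $\|\theta_{ii}\|\le2$. Then $\Theta_i$ is Gaussian, and each measurement is linear with coefficients determined by the past. So the posterior is Gaussian, and for $v\in\R^m$,
\[
\Var\bigl(\la v,\theta_{ii}\ra\mid\text{transcript}\bigr)=\frac1m\min_{y\in V}\bigl(\|v-y_i\|^2+\sigma^2\|y_{-i}\|^2\bigr).
\]
If $i$ is neglected, the eigenvectors of $P_{ii}$ with eigenvalue at most $\sigma^2/10$ span a space of dimension $\nu\ge m/2$. Let $v$ be a unit vector in this space. If $y\in V$ and $\|v-y_i\|\le\frac12$, then
\[
\tfrac12\le\la v,y_i\ra\le(v^\top P_{ii}v)^{1/2}\|y\|.
\]
Hence $\sigma^2\|y_{-i}\|^2\ge\frac{10}4-\sigma^2\|y_i\|^2\ge\frac14$. The posterior variance along $v$ is thus at least $1/(4m)$.

The posterior marginal on this space therefore has density at most $(2m/\pi)^{\nu/2}$. Any ball of radius $1/100$ has posterior mass at most $(4em/(10^4\nu))^{\nu/2}\le1/20$. Call player $i$ \emph{accurate} if $\|\hat x_i-br\theta_{ii}\|\le br/100$. We have shown that $i$ is both neglected and accurate with probability at most $1/20$. Restoring the restriction on $\theta_{ii}$ raises this bound to at most $1/15$.

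The expected number of accurate players is therefore at most $J/10+J/15=J/6$. Conditionally on $\Omega$, it is at most $J/5$. By \eqref{e:planted}, the conditional expected number of players with $\|\hat x_i-x_i^\star\|>br/100$ is at least $J-J/5-J/10\ge J/2$.

Finally, take $\lfloor n/J\rfloor$ independent copies of this game, each conditioned on its own event $\Omega$. Give the remaining players the cost $\frac12\|x_i\|^2$. The preceding bound applies to each copy, because the other copies can be absorbed into the method's random seed. The total expected squared error is at least $\frac n4(br/100)^2$.
\end{proof}

The second part of Theorem~\ref{t:informal} follows.

\begin{corollary}[A transition at $p=2$]\label{c:lp}
For $0<p<\infty$, all $m,n\ge1$, and $0<\tau\le\tau_0$,
\[
c\,m\min\bigl\{\tau^{-2},\,D_p(\tau),\,n\bigr\}\ \le\ T^\star(\G_p,n\tau)\ \le\ C\,m\min\bigl\{m\tau^{-2},\,D_p(\tau),\,n\log(1/\tau)\bigr\}.
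\]
Consequently, $\sup_nT^\star(\G_p,n\tau)$ has order $m\tau^{-p/2}$ when $p\le2$. When $p>2$, it lies between $cm\tau^{-2}$ and $Cm^2\tau^{-2}$.
\end{corollary}

\begin{proof}
Estimators (I) and (II) give the first and third upper bounds. For the second, put $\gamma=\min\{p,2\}/2$ and use (III) with $M=\lceil8D_p(s)\rceil$ and $R=\lceil4/\gamma\rceil$. By \eqref{e:Dp}, the right side of \eqref{e:tail} is at most $(s/t)^2$ for $t\ge s$. Integrating in $t$ gives \eqref{e:oracle}. The stage lengths are at most $CmD_p(s_k)$, and these bounds form a geometric sum of size at most $CmD_p(\tau)$.

For the lower bound, apply Theorem~\ref{t:weak} with $r=300\sqrt\tau/b$. This is at most $c_p$ when $\tau_0$ is small. If $p\le2$, take $\sigma=1$ and $J=\min\{n,\lfloor(c_p/r)^p\rfloor\}$. If $p>2$, take $J=n$ and
\[
\sigma^2=\min\bigl\{1,\ c_p^2n^{-2/p}r^{-2},\ n^{-1}r^{-4}\bigr\}.
\]
In both cases \eqref{e:params} holds and $\sigma^2J\ge c\min\{\tau^{-2},D_p(\tau),n\}$.
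\end{proof}

For example, suppose that the total influence on each player is bounded, so that $p=1$. Random access then gives error $O(m^2/T^2)$ per player, for any number of players and any unknown network. This is the square of the usual two-point rate $m/T$. Without an $\ell_p$ bound, the effective number of opponents still determines the complexity up to logarithms.

\begin{corollary}[Effective number of opponents]\label{c:eff}
Let $0<\tau\le\tau_0$ and let $N\in\{0,\dots,n-1\}$. Let $\mathcal C$ consist of the games in $\G$ with $N_i(\tau)\le N$ for all $i$. Then
\[
c\,m\min\{m\tau^{-2},\,N+1\}\ \le\ T^\star(\mathcal C,n\tau)\ \le\ C\,m\min\{m\tau^{-2},\,(N+1)\log^2(1/\tau)\}.
\]
The upper bound uses only estimators {\rm(I)} and {\rm(III)}.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{t:lower} with $J=N+1$. The games in its proof have $N_i(\tau)\le J-1$. If $T\le mJ$, the theorem forces $T\ge cm^2/\tau^2$, which proves the lower bound.

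Estimator (I) gives the first upper bound. For the second, convexity in $x_i$ gives $\|g_i(0,x_{-i})\|\le2F$, so $\|g_i\|\le2F+\beta$ on $\X$. Project the output of (III) onto the ball of this radius. In each stage needed, $s\ge c\tau$ and hence $N_i(s)\le CN$. Choose $M$ of order $N+1$ with $8N_i(s)/M\le\frac14$, and let $R=\lceil\log_2(2/s)\rceil$. With $t=s$, the probability in \eqref{e:tail} is at most $s$, so \eqref{e:oracle} holds. There are $O(\log(1/\tau))$ stages.
\end{proof}

\section{Discussion and Future Directions}

The results separate two resources discussed in \cite{dfr}. One is coordination of the actions actually played. On $\G$, Corollary~\ref{c:eff} with $N=n-1$ shows that it saves at most logarithmic factors over anonymous players who share a clock. The other is the ability to evaluate $f_i(z,x_{-i})$ privately at an action $z$ that is not played. With that ability, the slots of (II) run in parallel and $O(m\log(1/\tau))$ queries per player suffice. By Corollary~\ref{c:main}, no schedule of real play can match this in a large game. By Corollary~\ref{c:lp}, the two-point rate $m/\tau$ carries over to $\G_p$, uniformly in $n$, exactly when $p\le2$.

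The obstruction persists under the Lipschitz Jacobian assumption of \cite{dfr}, with any fixed constant $L>0$. For $T<d/16$, repeat the proof of Theorem~\ref{t:lower} with $J=n$, $K=1$, $r^6=\min\{1,m^2/T\}$, and $a=c_Lr$ for a small constant $c_L$. The third derivatives of $q_\theta$ are then $O(c_L)$, and Lemma~\ref{l:hybrid} still applies. The conclusion $8\tau>\rho^2r^2$ shows that order $\min\{m^2\tau^{-3/2},d\}$ rounds are necessary. We have not determined the exact complexity of this smaller class.

Some gaps remain. In Corollary~\ref{c:lp}, the first terms of the two bounds differ by a factor of $m$, and the last terms differ by a logarithm. We have kept the condition number fixed and the strategy sets round. Finally, estimators (II) and (III) use very small perturbations and so rely on exact observations. It would be useful to know how the rates change when a small amount of observation noise is added to the noise that the players create for one another.

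\end{document}
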